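\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Oh}{\mathcal O}

\title{Faster wavelet extension approximation on a cartesian grid\\ using discrete duals adapted to the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wavelet basis on a cube can be used to approximate a function on a subdomain, by least squares fitting on an oversampled cartesian grid. For $N$ degrees of freedom in dimension $d>1$, the reduced AZ algorithm of Copp\'e and Huybrechs does so in $\Oh(N^{3(d-1)/d})$ operations. We lower the cost to $\Oh(N)$ in every dimension for $C^2$ domains that satisfy a curvature condition. The condition holds for balls, for ellipsoids and for almost every rotation of any smooth convex body. On such domains we construct an exact generalized inverse, and no regularization is needed. For continuous Daubechies and spline wavelets the same holds on every Lipschitz domain, in every dimension, once $\Oh(N^{(d-1)/d})$ samples are added near the boundary. With the original samples, the cost is $\Oh(N)$ for Lipschitz domains if $d\le3$ and for convex bodies if $d\le4$, and it is $\Oh(N^{2(d-1)/d})$ under the boundary assumption of the earlier work. Like that work, we assume a compactly supported discrete dual and count operations in exact arithmetic. The residuals are optimal up to a constant factor and, where regularization is used, a regularization term.
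\end{abstract}

\noindent\textbf{Keywords}\quad wavelets, extension frames, least squares, AZ algorithm, generalized inverse, oversampling

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}\quad 65D15, 65F20, 65T60, 65Y20

\section{Introduction}

Tensor product wavelets are simple to construct on a cube, where they come with a transform of linear cost. One way to keep these advantages on a domain $\Omega$ of general shape is to enclose $\Omega$ in a cube and to fit the wavelets of the cube to samples taken in $\Omega$. The restricted wavelets are redundant, so the resulting least squares system $Ax=b$ is rank deficient. Regularized solutions of such systems are nonetheless accurate \cite{AH}. The question is how fast they can be found.

The AZ algorithm \cite{AZ} reduces the system to one with matrix $A-AZ^*A$, where $Z^*$ is an approximate generalized inverse of $A$. Copp\'e and Huybrechs built $Z$ from the translates of a compactly supported discrete dual, first for splines \cite{CHs} and then for wavelets \cite{CHw}. The rank of $A-AZ^*A$ is then bounded by the number of scaling functions that meet the boundary. For $N$ degrees of freedom this gives a cost of $\Oh(N)$ in 1-D and $\Oh(N^{3(d-1)/d})$ in $d$-D, $d>1$ \cite[\S5.4]{CHw}. To our knowledge no better bound has been proved for this problem. Sparse QR solvers were often faster in the experiments of \cite{CHs,CHw}, but their cost was not bounded there, and for wavelets they returned very large coefficients. Later versions of the AZ algorithm concern other approximation spaces \cite{HH,ZH}.

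Linear cost is known to be attainable if the approximation space is changed. Extended B-splines \cite{HRW} span a stable subspace in which local fitting has optimal order \cite{DPR}, and patchwise Fourier extensions have essentially linear online cost in 2-D \cite{ZW}. Closest to our approach is the work of M\"o\ss ner and Reif \cite{MR}, who obtain stable bases on a domain by normalizing the B-splines and omitting some of them. We take from them the idea of placing dual functionals on axis-parallel boxes inside the domain, and the observation that few basis functions lack such a box. Local treatment of nearly dependent basis functions is also used to precondition immersed finite elements \cite{PVZB}, though counterexamples to its robustness are known \cite{VMAV}. A method that works in a proper subspace cannot reproduce every element of the original space. We keep all basis functions and all samples, and must therefore understand how the troublesome ones are coupled.

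We let the discrete dual depend on the position, separately in each coordinate direction. On a smooth domain this leaves a coupling in the $i$th direction only where the $i$th axis is almost tangent to the boundary. Our main structural result is that, under a curvature condition, these couplings cannot form long chains. The system then splits into blocks of bounded size. As a consequence there is a matrix $Z$ with $A-AZ^*A=0$ that can be built and applied in $\Oh(N)$ operations, in any dimension.

Table~\ref{tab} lists the resulting costs. Its second row has the hypotheses of \cite{CHw} and a smaller exponent for every $d>1$. The second and third rows combine a reduction to the boundary with classical sparse solvers \cite{HS,LRT}. The other three rely on the adapted duals in an essential way.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
domain & cost & linear for & source\\
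\hline
Assumption~\ref{ass:boundary} & $N^{3(d-1)/d}$ & -- & \cite{CHw}\\
Assumption~\ref{ass:boundary} & $N^{2(d-1)/d}$ & $d=2$ & Theorem~\ref{thm:main}\\
Lipschitz, $d\le3$ & $N$ & $d\le3$ & Theorem~\ref{thm:main}\\
convex, or almost every rotation of a $C^\infty$ domain & $N+N^{2(d-2)/d}$ & $d\le4$ & Theorem~\ref{thm:main}\\
nondegenerate $C^2$ (Definition~\ref{def:nondeg}) & $N$ & all $d$ & Theorem~\ref{thm:main}\\
Lipschitz, with $\Oh(N^{(d-1)/d})$ added samples & $N$ & all $d$ & Theorem~\ref{thm:extra}\\
\hline
\end{tabular}
\caption{Order of the number of operations for $d>1$. All rows assume a compactly supported discrete dual. The last row also requires a continuous scaling function with locally independent translates, and it is the only row in which the linear system is modified.}\label{tab}
\end{table}

We fix the setting in \S\ref{s:problem}. The adapted duals lead to a factorization of the collocation matrix in \S\ref{s:duals}, and \S\ref{s:structure} relates its sparsity to the geometry of $\Omega$. The algorithms and their costs follow in \S\ref{s:alg}, together with a shorter treatment of the Galerkin system of \cite{CHw}. In \S\ref{s:barrier} we show, for piecewise linear wavelets and $d\ge5$, that an exact solver with uniformly linear cost on smooth domains would yield a subquadratic solver for general sparse systems with entries $\pm1$. Limitations are discussed in \S\ref{s:end}.

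\section{The approximation problem}\label{s:problem}

\subsection{Discrete projection}

Let $\phi$ be the real, compactly supported scaling function of an orthogonal or biorthogonal wavelet basis with finite filters. Let $n$ be a power of two, $N=n^d$, and let $\Psi_N$ be the periodic tensor product wavelet basis on $\Xi=[0,1]^d$. The domain $\Omega$ is a compact subset of the interior of $\Xi$. We take $n$ so large that periodization has no effect on the scaling functions that meet $\Omega$.

Fix an integer oversampling factor $q\ge2$ and put
\[
 h=\frac1{qn},\qquad S=\{m\in\Z^d : hm\in\Omega\},\qquad a_j=\phi(j/q),\quad j\in\Z .
\]
We refer to the elements of $S$ as samples. After division by the normalization factor $N^{1/2}$, the collocation system of \cite[\S4.2]{CHw} for a function $f$ reads $Ax=b$, with
\begin{equation}\label{eq:system}
 A=\hat AW^{-1},\qquad \hat A(m,k)=\prod_{i=1}^d a_{m_i-qk_i},\qquad b(m)=N^{-1/2}f(hm).
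\end{equation}
Here $m\in S$, $k\in\{0,\dots,n-1\}^d$, and $W$ is the tensor product discrete wavelet transform. Both $W$ and $W^{-1}$ can be applied in $\Oh(N)$ operations. We use the same $n$ and $q$ in all directions to keep the notation light.

\begin{assumption}\label{ass:dual}
There is a finitely supported sequence $\tilde a$ such that $\sum_j\tilde a_{j-qk}\,a_{j-ql}=\delta_{kl}$ for all $k,l\in\Z$.
\end{assumption}

This assumption is in force throughout the paper. It is the one on which the algorithms of \cite{CHw} rest. It holds for B-splines of positive degree \cite[Theorem~2.2]{CHs}, and duals for \texttt{db2}, \texttt{db3} and \texttt{db4} are computed in \cite[\S3.4]{CHw}. The next assumption is used only where it is mentioned.

\begin{assumption}\label{ass:boundary}
The number of samples with a nearest neighbour in $\Z^d\setminus S$ is $\Oh(N^{(d-1)/d})$.
\end{assumption}

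It follows from \cite[Assumption~1]{CHw}, which imposes the same bound on the number of scaling functions whose support contains grid points both inside and outside $\Omega$. Indeed, two neighbouring grid points lie in a common support, and each support contains a bounded number of grid points.

\subsection{Accuracy and cost}

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_W=\|W^{-1}x\|$. For orthogonal wavelets the two coincide. In general $\|x\|_W$ is equivalent, uniformly in $N$, to the $L^2(\Xi)$ norm of the expansion with wavelet coefficients $x$. Given a regularization parameter $\epsilon$, we look for a vector $x$ with
\begin{equation}\label{eq:goal}
 \|b-Ax\|+\epsilon\|x\|_W\le C\,\inf_v\big(\|b-Av\|+\epsilon\|v\|_W\big).
\end{equation}
The residual bound for the AZ algorithm has this form, with a constant that involves $\|I-AZ^*\|$ and with $\|v\|$ on the right \cite[Lemmas~2.1, 2.2 and~3.3]{AZ}. Our costs do not depend on $\epsilon$, so a residual bound in terms of $\epsilon\|v\|$ follows by using the parameter $\epsilon/\|W^{-1}\|$.

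Constants may depend on $d$, $\phi$, $q$ and $\Omega$, but never on $N$, $b$ or $\epsilon$. We count operations in exact arithmetic. An evaluation of $f$ and a test of whether a point lies in the domain each count as one operation.

The rows and columns of our sparse matrices have positions in $\R^d$, with a bounded number of them in any unit cube. The index $k$ has position $k$, and a sample point $t\in\Omega$ has position $nt$. We call a matrix \emph{local} if its entries are bounded and vanish whenever the positions of row and column are more than a fixed distance apart, uniformly in $N$. An example is $\hat A$. Products and adjoints of local matrices are local. A local matrix has bounded absolute row and column sums. It is therefore bounded on $\ell^2$ and $\ell^\infty$, and it can be applied in $\Oh(N)$ operations.

\section{Discrete duals adapted to the boundary}\label{s:duals}

\subsection{Duals supported in a window}

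Choose an integer $\sigma\ge1$ such that $a$ and $\tilde a$ are supported in $[-\sigma,\sigma]$, and let $L=(q+2)\sigma$. A \emph{window} is a set of $L$ consecutive integers. The samples in a window determine all coefficients that influence them, including those of translates that barely enter the window.

\begin{lemma}\label{lem:window}
Let $U$ be a window and let $k\in\Z$ be such that $a_{m-qk}\ne0$ for some $m\in U$. Then there is a sequence $\lambda^{U,k}$ supported in $U$ with
\[
 \sum_{m\in U}\lambda^{U,k}_m\,a_{m-ql}=\delta_{kl},\qquad l\in\Z .
\]
These sequences can be taken from a finite list, up to translation.
\end{lemma}

\begin{proof}
Let $r_m=(a_{m-ql})_{l\in\Z}$ and $\mathcal R=\operatorname{span}\{r_m:m\in U\}$. We have to show that the unit vector $e_k$ belongs to $\mathcal R$. The integers $l$ for which $\{ql-\sigma,\dots,ql+\sigma\}\subset U$ form a run $l_0,\dots,l_1$ of exactly $\sigma$ consecutive integers. For these, $e_l=\sum_m\tilde a_{m-ql}\,r_m\in\mathcal R$.

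Let $\alpha$ and $\beta$ be the first and last index at which $a$ is nonzero. We claim that $e_l\in\mathcal R$ whenever $l>l_1$ and $ql+\alpha\le\max U$. The point $m=ql+\alpha$ lies in $U$, and $r_m$ equals $a_\alpha e_l$ plus a combination of $e_{l-\sigma},\dots,e_{l-1}$, because $(\beta-\alpha)/q\le\sigma$. Since $l-\sigma\ge l_0$, the claim follows by induction on $l$. In the same way, using $m=ql+\beta$, we get $e_l\in\mathcal R$ whenever $l<l_0$ and $ql+\beta\ge\min U$.

The index $k$ satisfies both $qk+\alpha\le\max U$ and $qk+\beta\ge\min U$, so $e_k\in\mathcal R$. Finally, there are only finitely many pairs $(U,k)$ modulo the shift $(U,k)\mapsto(U+q,k+1)$.
\end{proof}

\subsection{A factorization of the collocation matrix}

For $m\in S$, consider the boxes $U_1\times\dots\times U_d\subset S$ in which each $U_i$ is either a window containing $m_i$ or the singleton $\{m_i\}$. Select one, $U(m)$, with as many windows as possible. There are $(L+1)^d$ candidates, so this takes $\Oh(1)$ operations. Let
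\[
 I(m)=\{i:U_i(m)=\{m_i\}\}.
\]
We call $m$ \emph{regular} if $I(m)$ is empty and \emph{exceptional} otherwise.

We apply Lemma~\ref{lem:window} in the directions outside $I(m)$ and leave the other directions untouched. Consider all pairs $(m,\kappa)$ in which $m\in S$ and $\kappa=(\kappa_j)_{j\notin I(m)}$ is a tuple of integers with $a_{m_j-q\kappa_j}\ne0$ for each $j$. The tuple may be empty. The pair is given the position of the sample $m$. Define
\begin{align}
 D\big((m,\kappa),k\big)&=\prod_{j\notin I(m)}\delta_{\kappa_jk_j}\prod_{i\in I(m)}a_{m_i-qk_i},\label{eq:D}\\
 P\big((m,\kappa),m'\big)&=\prod_{j\notin I(m)}\lambda^{U_j(m),\kappa_j}_{m'_j}\prod_{i\in I(m)}\delta_{m_im'_i},\nonumber\\
 Q\big(m',(m,\kappa)\big)&=\delta_{mm'}\prod_{j\notin I(m)}a_{m_j-q\kappa_j},\nonumber
\end{align}
where $m'\in S$.

\begin{lemma}\label{lem:factor}
The matrices $D$, $P$ and $Q$ are local, with constants independent of $\Omega$, and they can be assembled in $\Oh(N)$ operations. They satisfy
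\[
 D=P\hat A\qquad\text{and}\qquad\hat A=QD .
\]
\end{lemma}

\begin{proof}
Each sample gives rise to a bounded number of pairs, so locality and cost follow from the formulas and the last statement of Lemma~\ref{lem:window}. Since $U(m)\subset S$, the sum that defines $(P\hat A)((m,\kappa),k)$ runs over the whole box $U(m)$ and splits into a product of univariate sums. By Lemma~\ref{lem:window} that product is \eqref{eq:D}. Multiplying \eqref{eq:D} by $\prod_{j\notin I(m)}a_{m_j-q\kappa_j}$ and summing over $\kappa$ gives $\hat A(m,k)$.
\end{proof}

\section{The sparsity structure of $D$}\label{s:structure}

Call two different column indices $k,k'$ \emph{adjacent} if some row of $D$ is nonzero in both columns. The connected components of this graph are the \emph{clusters}. After a permutation, $D$ is block diagonal with one block for each cluster. If $k$ and $k'$ are adjacent, then \eqref{eq:D} shows that there is a sample $m$ with
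\begin{equation}\label{eq:adjacent}
 |m-qk|_\infty\le\sigma,\qquad|m-qk'|_\infty\le\sigma,\qquad\{i:k_i\ne k'_i\}\subset I(m).
\end{equation}
In particular $m$ is exceptional and $|k-k'|_\infty\le\sigma$.

\subsection{Smooth domains}

A $C^p$ domain, $p\ge2$, is a set $\Omega=\{\rho\le0\}$ with $\rho\in C^p(\R^d)$ and $\nabla\rho\ne0$ on $\partial\Omega=\{\rho=0\}$. We write $H(t)$ for the Hessian of $\rho$ and $\mathcal T_t$ for the tangent space at $t\in\partial\Omega$.

\begin{lemma}\label{lem:tangent}
Let $\Omega$ be a $C^2$ domain, $m\in S$ and $i\in I(m)$. Then $\rho$ and $\partial_i\rho$ each have a zero in the cube $B=hm+[-Lh,Lh]^d$.
\end{lemma}

\begin{proof}
Consider the two boxes $U^\pm=U(m)\pm\{0,\dots,L-1\}e_i$. They have one more window than $U(m)$, so neither is contained in $S$. Moreover $hU^\pm\subset B$. If $\rho$ had no zero in $B$, it would be negative there, and both boxes would lie in $S$. If $\partial_i\rho$ had no zero in $B$, then $\rho$ would decrease throughout $B$ in one of the directions $\pm e_i$. As $\rho\le0$ on $hU(m)$, the corresponding box would lie in $S$.
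\end{proof}

\begin{definition}\label{def:nondeg}
A $C^2$ domain is \emph{nondegenerate} if the submatrix $H(t)_{II}$ is invertible for every $t\in\partial\Omega$ and every nonempty $I\subset\{1,\dots,d\}$ such that $\partial_i\rho(t)=0$ for all $i\in I$.
\end{definition}

In other words, the second fundamental form is nondegenerate on each coordinate subspace that is tangent to the boundary. This holds, in any orientation, if the form is definite at every boundary point. Examples are ellipsoids, spherical shells, and the disk and ball used in the experiments of \cite{CHw}. Further examples come from the next lemma, in which rotated domains are understood to stay in the interior of $\Xi$.

\begin{lemma}\label{lem:rotation}
Almost every rotation of a $C^\infty$ domain has the following property.
\begin{itemize}
\item[(T)] If $t\in\partial\Omega$ and $\partial_i\rho(t)=0$ for all $i\in I$, then $u\mapsto(H(t)u)_I$ maps $\mathcal T_t$ onto $\R^I$.
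\end{itemize}
A convex $C^\infty$ domain with property (T) is nondegenerate.
\end{lemma}

\begin{proof}
For nonempty $I$ define $F(t,R)=(\langle\nabla\rho(t),Re_i\rangle)_{i\in I}$ on $\partial\Omega\times SO(d)$. At a zero of $F$, composing $R$ with a rotation in the plane of $Re_i$ and $\nabla\rho(t)$ changes the $i$th component at a nonzero rate and leaves the others fixed. Thus $0$ is a regular value of $F$. The parametric transversality theorem \cite[Ch.~2, \S3]{GP} states that $0$ is then a regular value of $F(\cdot,R)$ for almost every $R$. In the coordinates given by the columns of $R$, this is (T) for the set $I$. There are finitely many such sets.

If $\Omega$ is convex, $H(t)$ is positive semidefinite on $\mathcal T_t$. Let $t$ and $I$ be as in (T), and let $v$ be supported in $I$ with $H(t)_{II}v_I=0$. Then $v\in\mathcal T_t$ and $v^TH(t)v=0$. By the Cauchy--Schwarz inequality, $v^TH(t)u=0$ for all $u\in\mathcal T_t$. Now (T) gives $v=0$.
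\end{proof}

\subsection{The size of the clusters}

\begin{theorem}\label{thm:clusters}
If $\Omega$ is a nondegenerate $C^2$ domain, then the number of elements of a cluster is bounded independently of $N$.
\end{theorem}

\begin{proof}
By \eqref{eq:adjacent} and Lemma~\ref{lem:tangent}, there is a constant $C_1$ such that
\begin{equation}\label{eq:step}
 n|\rho(k/n)|\le C_1,\quad n|\partial_i\rho(k/n)|\le C_1\qquad\text{if $k,k'$ are adjacent and $k_i\ne k'_i$.}
\end{equation}
Suppose that the cluster sizes are unbounded. The graphs are finite and have uniformly bounded degree. Hence there are resolutions $n_\nu\to\infty$ and, for each $\nu$, a path $k^\nu_0,\dots,k^\nu_\nu$ with distinct vertices in the graph at resolution $n_\nu$. The steps of these paths lie in a finite set. By a diagonal argument we may pass to a subsequence along which
\[
 k^\nu_0/n_\nu\to t,\qquad n_\nu\,\partial_i\rho(k^\nu_0/n_\nu)\to\gamma_i\in[-\infty,\infty],\quad i=1,\dots,d,
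\]
and, for each $s\ge0$, the difference $k^\nu_s-k^\nu_0$ is eventually equal to a vector $z_s$. The points $z_0,z_1,\dots$ of $\Z^d$ are distinct, and $|z_{s+1}-z_s|_\infty\le\sigma$. By \eqref{eq:step} we have $\rho(t)=0$.

Let $H=H(t)$. Since the Hessian is continuous,
\[
 n_\nu\big(\nabla\rho(k^\nu_s/n_\nu)-\nabla\rho(k^\nu_0/n_\nu)\big)\to Hz_s
\]
for each fixed $s$. Passing to the limit in \eqref{eq:step} gives
\begin{equation}\label{eq:limit}
 |\gamma_i+(Hz_s)_i|\le C_1\qquad\text{whenever }(z_{s+1})_i\ne(z_s)_i .
\end{equation}
In particular, if the $i$th coordinate changes anywhere along the infinite path $(z_s)$, then $\gamma_i$ is finite and so $\partial_i\rho(t)=0$.

An $I$-\emph{segment} is a sequence of consecutive steps of $(z_s)$ in which only coordinates from $I$ change. There are arbitrarily long $I$-segments for $I=\{1,\dots,d\}$, but not for $I=\varnothing$. Let $I$ be minimal, with respect to inclusion, among the sets that have arbitrarily long segments. By minimality there is an integer $T$ such that, for each $i\in I$, no $(I\setminus\{i\})$-segment has $T$ steps. Thus, within an $I$-segment, every coordinate $i\in I$ changes at least once in any $T$ consecutive steps. It follows that $\partial_i\rho(t)=0$ for all $i\in I$, and therefore $H_{II}$ is invertible.

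Take an $I$-segment with at least $T$ steps, one of its vertices $z$, and $i\in I$. Within $T$ steps of $z$ there is a vertex at which \eqref{eq:limit} applies. Hence
\[
 |\gamma_i+(Hz)_i|\le C_2:=C_1+T\sigma\|H\|_\infty .
\]
If $z'$ is another vertex of the segment, then $z-z'$ is supported in $I$, and we find
\[
 |H_{II}(z-z')_I|_\infty\le2C_2,\qquad|z-z'|_\infty\le2C_2\|H_{II}^{-1}\|_\infty .
\]
This bound does not depend on the segment. Since the vertices are distinct lattice points, $I$-segments cannot be arbitrarily long. This is a contradiction.
\end{proof}

\subsection{The number of exceptional samples}

For other domains we count the exceptional samples. Let $K$ be their total number, and let $K(r)$ be the largest number of them in an axis-parallel cube of side $r\ge1$ in $\Z^d$. Note that $K=K(qn)$.

\begin{lemma}\label{lem:count}
The following bounds hold uniformly in $N$ and $r$.
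\begin{enumerate}
\item Under Assumption~\ref{ass:boundary}, $K=\Oh(n^{d-1})$.
\item If $\Omega$ is a Lipschitz domain, $K(r)=\Oh(r^{d-1})$.
\item If $d\ge2$ and $\Omega$ is a convex body, or a $C^\infty$ domain with property (T), then $K(r)=\Oh(r^{d-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
An exceptional sample lies within a bounded distance of $\Z^d\setminus S$. It is therefore within a bounded distance of one of the samples counted in Assumption~\ref{ass:boundary}, and also of the boundary of $\Gamma=h^{-1}\Omega$. This proves the first statement. It proves the second one too, because in that case $\partial\Gamma$ is covered by a fixed number of graphs with fixed Lipschitz constants.

Let $\Omega$ be a convex body. Suppose that all $d$ axis-parallel chords of $\Gamma$ through a sample $m$ have length at least $2dL$. Then $m+s_i\,dL\,e_i\in\Gamma$ for suitable signs $s_i$. The convex hull of these points and $m$ contains the cube $m+\prod_is_i[0,L]$, so $m$ is regular. Hence every exceptional sample lies on a chord of length less than $2dL$ in some direction $e_i$. Such a chord contains a bounded number of samples, and it remains to count the chords.

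Let $\Gamma_i\subset\R^{d-1}$ be the projection of $\Gamma$ along $e_i$. The length $\ell(y)$ of the chord above $y\in\Gamma_i$ is a nonnegative concave function, and $\ell(y_0)\ge c/h$ for some $y_0$ and a constant $c>0$. Write $y=\tau y_0+(1-\tau)y_1$ with $y_1\in\partial\Gamma_i$ and $\tau\in[0,1]$. If $\ell(y)<2dL$, concavity gives $\tau<2dLh/c$, and so
\[
 |y-y_1|=\tau|y_0-y_1|\le2dL\sqrt d/c .
\]
Thus $y$ is within a bounded distance of $\partial\Gamma_i$, which is a dilate of the boundary of a fixed convex body in $\R^{d-1}$. A cube of side $r$ contains $\Oh(r^{d-2})$ such points $y\in\Z^{d-1}$.

Finally, assume (T) and fix $i$. By Lemma~\ref{lem:tangent}, the cubes of side $h$ centred at the points $hm$ with $i\in I(m)$ lie in a set $E=\{t\in\Xi:|\rho(t)|\le Ch,\ |\partial_i\rho(t)|\le Ch\}$. By (T) with $I=\{i\}$, the map $(\rho,\partial_i\rho)$ is a submersion near its compact zero set. For small $h$, the set $E$ is therefore covered by finitely many fixed bi-Lipschitz charts in which $\rho$ and $\partial_i\rho$ are two of the coordinates. Its intersection with a cube of side $(r+1)h$ has volume $\Oh(h^2(rh)^{d-2})$. Division by $h^d$ gives the bound.
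\end{proof}

\section{The algorithms and their complexity}\label{s:alg}

\subsection{The decoupled algorithm}

Algorithm~\ref{alg} replaces $\hat A$ by $D$ and regularizes the new system. It needs no information about $\Omega$ beyond the set $S$.

\begin{algorithm}[ht]
\caption{The decoupled algorithm}\label{alg}
\textbf{Input:} the sample set $S$, the vector $b$, $\epsilon>0$\\
\textbf{Output:} wavelet coefficients $x$ that satisfy \eqref{eq:goal}
\begin{algorithmic}[1]
\State Select the boxes $U(m)$, assemble $D$ and $P$, and find the clusters
\State Solve $(D^*D+\epsilon^2I)c=D^*Pb$, using its block diagonal structure
\State $x\gets Wc$
\end{algorithmic}
\end{algorithm}

When the clusters may be large we use the following standard solvers in step~2.

\begin{lemma}\label{lem:solver}
Let $B$ be a positive definite matrix indexed by a finite set $X\subset\Z^d$, with $B(k,k')=0$ if $|k-k'|_\infty>w$, for a fixed positive integer $w$.
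\begin{enumerate}
\item A system with matrix $B$ can be solved in $\Oh((\#X)^2)$ operations.
\item If every axis-parallel cube of side $r\ge1$ contains at most $C_0r^2$ points of $X$, it can be solved by a sparse Cholesky factorization in $\Oh((\#X)^{3/2})$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
The conjugate gradient method terminates after at most $\#X$ steps \cite{HS}, and each step costs $\Oh(\#X)$.

For the second statement we use generalized nested dissection \cite{LRT}. Suppose that every subgraph of the graph of $B$ with $y$ vertices can be split, by removing $\Oh(\sqrt y)$ vertices, into two mutually non-adjacent parts with at most $\alpha y$ vertices each, for a fixed $\alpha<1$. Then recursive use of these separators yields an ordering for which the factorization costs $\Oh((\#X)^{3/2})$.

To find the separators, let $Y\subset X$ have $y$ elements. Let $u_i$ and $v_i$ be the $\lceil y/(4d)\rceil$th smallest and largest of the $i$th coordinates of its points, counted with multiplicity. The box $\prod_i[u_i,v_i]$ contains at least $y/2$ points of $Y$. For large $y$ we thus have $v_i-u_i\ge\sqrt{y/(2C_0)}$ for some $i$. Cut this range into disjoint runs of $w$ consecutive integers. One of the corresponding slabs contains $\Oh(\sqrt y)$ points of $Y$. Its removal separates the points on its two sides, and each side has at most $(1-1/(4d))y$ points. For bounded $y$ we remove all of $Y$. The slab is found by sorting, so the whole ordering costs $\Oh(\#X\log^2\#X)$.
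\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:dual} hold. For every $\Omega$ and every $\epsilon>0$, the output of Algorithm~\ref{alg} satisfies \eqref{eq:goal}, with a constant that depends only on $d$, $\phi$ and $q$. The algorithm can be implemented with
\begin{enumerate}
\item $\Oh(N)$ operations in every dimension, if $\Omega$ is a nondegenerate $C^2$ domain. This includes almost every rotation of any convex $C^\infty$ domain;
\item $\Oh(N+N^{2(d-2)/d})$ operations for $d\ge2$, if $\Omega$ is a convex body, and also for almost every rotation of any $C^\infty$ domain;
\item $\Oh(N)$ operations, if $\Omega$ is a Lipschitz domain and $d\le3$;
\item $\Oh(N+N^{2(d-1)/d})$ operations, if $\Omega$ satisfies Assumption~\ref{ass:boundary}.
\end{enumerate}
Whenever one of these bounds is $\Oh(N)$, it is attained with a Cholesky factorization in step~2.
\end{theorem}

\begin{proof}
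Let $v$ be arbitrary, $u=W^{-1}v$ and $g=b-Av=b-\hat Au$. Lemma~\ref{lem:factor} gives $Pb-Du=Pg$. The vector $c$ minimizes $\|Pb-Dc\|^2+\epsilon^2\|c\|^2$. Comparing it with $u$, we obtain
\[
 \max\{\|Pb-Dc\|,\ \epsilon\|c\|\}\le\|P\|\,\|g\|+\epsilon\|u\| .
\]
Since $\hat A=QD$, we also have
\[
 b-Ax=g+Q(Du-Dc)=g-QPg+Q(Pb-Dc).
\]
The norms of $P$ and $Q$ are bounded independently of $N$ and $\Omega$. As $\|c\|=\|x\|_W$ and $\|u\|=\|v\|_W$, this proves \eqref{eq:goal}.

Steps~1 and~3 and the assembly of the system in step~2 take $\Oh(N)$ operations. In case~1, all blocks have bounded size by Theorem~\ref{thm:clusters}, so step~2 takes $\Oh(N)$ operations as well. The statement about rotations is Lemma~\ref{lem:rotation}.

In the other cases, each cluster with a single element requires one division. Let $X$ be the union of the remaining clusters. By \eqref{eq:adjacent}, $\#X=\Oh(K)$, and the bounds of Lemma~\ref{lem:count} for cubes of side $r$ carry over to $X$. By Lemma~\ref{lem:solver}(1), step~2 costs $\Oh(N+K^2)$. Together with Lemmas~\ref{lem:rotation} and~\ref{lem:count}, this proves cases~2 and~4.

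Lemma~\ref{lem:solver}(2) applies in case~3, where it gives a cost $\Oh(n^{3(d-1)/2})=\Oh(N)$. It also applies in case~2 if $d\le4$, with cost $\Oh(n^{3(d-2)/2})$, and in case~4 if $d\le2$, where its hypothesis is automatic and the cost is $\Oh(n^{3(d-1)/2})$. Both are $\Oh(N)$.
\end{proof}

\begin{remark}\label{rem:refine}
The constant in \eqref{eq:goal} can be removed by iteration. By Lemma~\ref{lem:factor}, $D^*D+\epsilon^2I$ and $\hat A^*\hat A+\epsilon^2I$ are spectrally equivalent, uniformly in $N$, $\Omega$ and $\epsilon$. Apply conjugate gradients to the regularized normal equations of $\hat Ac=b$, with the first matrix as preconditioner and the result of step~2 as starting vector. The excess of $\|b-Ax\|^2+\epsilon^2\|x\|_W^2$ over its minimum starts at a bounded multiple of that minimum and decreases geometrically. It is at most $\eta$ times the minimum after $\Oh(\log(1/\eta))$ iterations, for $0<\eta\le1/2$. Each iteration obeys the cost bounds of Theorem~\ref{thm:main}.
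\end{remark}

\subsection{An exact choice of $Z$}

On nondegenerate domains regularization is unnecessary. We call a local matrix $\hat Z$ an \emph{exact local dual} of $\hat A$ if $\hat Z^*\hat A$ is the orthogonal projector onto $(\ker\hat A)^\perp$. With such a matrix the first step of the AZ algorithm disappears.

\begin{lemma}\label{lem:exact}
Let $\hat Z$ be an exact local dual of $\hat A$ and let $Z^*=W\hat Z^*$. Then $A-AZ^*A=0$, and $x=Z^*b$ can be computed in $\Oh(N)$ operations. For every $v$ and for $p\in\{2,\infty\}$,
\begin{equation}\label{eq:exact}
 \|b-Ax\|_{p}\le C\|b-Av\|_{p},\qquad\|x\|_W\le\|v\|_W+C\|b-Av\| .
\end{equation}
Moreover, all nonzero singular values of $\hat A$ lie in $[1/C,C]$.
\end{lemma}

\begin{proof}
We have $\hat A\hat Z^*\hat A=\hat A$, and hence $AZ^*A=A$. The estimates follow from
\[
 b-Ax=(I-\hat A\hat Z^*)(b-Av),\qquad W^{-1}x=\hat Z^*\hat A\,W^{-1}v+\hat Z^*(b-Av)
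\]
and the boundedness of local matrices. If $c\perp\ker\hat A$, then $\|c\|=\|\hat Z^*\hat Ac\|\le C\|\hat Ac\|$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass:dual} hold and let $\Omega$ be a nondegenerate $C^2$ domain in any dimension. Then $\hat A$ has an exact local dual, which can be constructed in $\Oh(N)$ operations.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:clusters} and locality, the blocks of $D$ have bounded numbers of columns and nonzero rows. By \eqref{eq:D}, their entries belong to a finite set that does not depend on $N$. Thus only finitely many different blocks occur, for all $N$ together, and their pseudoinverses are uniformly bounded. Since clusters have bounded diameter, the pseudoinverse $D^\dagger$ is local. It can be computed in $\Oh(N)$ operations. Put $\hat Z^*=D^\dagger P$. Then $\hat Z^*\hat A=D^\dagger D$ is the orthogonal projector onto $(\ker D)^\perp$, and $\ker D=\ker\hat A$ by Lemma~\ref{lem:factor}.
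\end{proof}

\subsection{Additional samples near the boundary}

If $f$ can be evaluated at further points of $\Omega$, no curvature condition is needed. We require instead that there are $\theta,r_0>0$ such that
\begin{equation}\label{eq:cork}
 \Omega\cap(t+[-r,r]^d)\ \text{contains an axis-parallel cube of side }\theta r,\qquad t\in\Omega,\ 0<r\le r_0 .
\end{equation}
Every Lipschitz domain has this property.

We say that $\phi$ is \emph{locally independent} if, on every dyadic interval of length at most one, those integer translates of $\phi$ that do not vanish identically are linearly independent. This is classical for B-splines. For Daubechies scaling functions, the translates whose support overlaps $(0,1)$ are independent on $[0,1]$ \cite{Me,LM}. Independence passes from a dyadic interval to its halves, because the two matrices that express the two-scale relation on these halves are invertible: up to nonzero factors, their determinants equal the resultant of the even and odd parts of the filter, and these are coprime by orthogonality.

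The proof below combines local reconstruction from dense samples, as in \cite{Sun}, with functionals on interior boxes, as in \cite{MR}. The constants are uniform because a scaling function that is nonzero at a sample is nonzero on a neighbourhood of fixed relative size.

\begin{theorem}\label{thm:extra}
Let Assumption~\ref{ass:dual} hold, let $\phi$ be continuous and locally independent, and let $\Omega$ satisfy \eqref{eq:cork}, in any dimension. There is an integer $\ell$, independent of $N$, with the following property. One can add $\Oh(K)$ points of $\Omega\cap2^{-\ell}h\Z^d$ to the sample points in such a way that the enlarged collocation matrix of the scaling basis has an exact local dual. The points and the dual are found in $\Oh(N)$ operations. For a Lipschitz domain, $\Oh(N^{(d-1)/d})$ points are added.
\end{theorem}

\begin{proof}
We work in the variable $u=nt$. By continuity there is a $\delta>0$ such that $\phi$ has no zero in $[j/q-\delta,j/q+\delta]$ whenever $a_j\ne0$. Fix an integer $\mu\ge0$ with $2^{-\mu}\le\theta\delta/2$.

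Let $V$ be a closed dyadic interval of length $2^{-\mu}$. Consider the finitely many translates of $\phi$ that do not vanish identically on $V$, and the space of linear relations among their values on $V\cap(2^\ell q)^{-1}\Z$. These finite-dimensional spaces decrease with $\ell$. Their intersection is trivial, by continuity and local independence. Hence they are trivial for large $\ell$. One $\ell$ serves for all $V$, since there are only $2^\mu$ such intervals modulo $\Z$. Each of the translates then has a functional, supported on the fine grid points of $V$, that takes the value $1$ on this translate and $0$ on all other translates. Up to translation, finitely many functionals suffice.

Let $m$ be exceptional and $n\ge\delta/r_0$. By \eqref{eq:cork}, the cube $m/q+[-\delta,\delta]^d$ contains a closed dyadic cube $V(m)$ of side $2^{-\mu}$ whose fine grid points all lie in $n\Omega$. Such a cube is found with a bounded number of tests. We add its fine grid points to the sample points. Denote the enlarged matrix, which is again local, by $\hat A_+$.

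Let $k$ be the index of a nonzero column of $\hat A_+$, and let $\phi_k(u)=\prod_i\phi(u_i-k_i)$. If $\phi_k$ is nonzero at a regular sample $m$, take the tensor product of the sequences $\lambda^{U_i(m),k_i}$. Otherwise $\phi_k$ is nonzero at an added point or at an exceptional sample. In both cases it does not vanish identically on some cube $V(m)$; in the second case this follows from the choice of $\delta$. We then take the tensor product of the univariate functionals on that cube. Either way we obtain a bounded functional, supported on sample points near $k$, whose value on $\phi_l$ is $\delta_{kl}$.

Let this functional be row $k$ of $\hat Z^*$, and let the rows that correspond to zero columns of $\hat A_+$ be zero. Then $\hat Z$ is local, and $\hat Z^*\hat A_+$ is the coordinate projector onto the nonzero columns. These columns are therefore independent, and the projector has range $(\ker\hat A_+)^\perp$. The construction takes $\Oh(1)$ operations per sample. The last statement follows from Lemma~\ref{lem:count}.
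\end{proof}

Lemma~\ref{lem:exact} now applies to the enlarged system. In particular, the approximation $f_N\in\operatorname{span}\Psi_N$ that it produces in $\Oh(N)$ operations satisfies
\[
 \max_{m\in S}|f(hm)-f_N(hm)|\le C\inf_{g\in\operatorname{span}\Psi_N}\ \sup_{t\in\Omega}|f(t)-g(t)| .
\]

\subsection{Continuous projection}

The complexity theorem of \cite{CHw} also covers the Galerkin matrix $A(k,l)=\langle\psi_l,\tilde\psi_k\rangle_\Omega$, with cost $\Oh(N^{3(d-1)/d}\log N)$ for $d>1$. This matrix equals $WGW^{-1}$, where $G(k,l)=\langle\phi_{lN},\tilde\phi_{kN}\rangle_\Omega$ is the local matrix of inner products of the normalized primal and dual scaling functions. We regard $G$ and $b$ as given. Let $\mathcal K$ be the set of indices of the scaling functions whose support meets both $\Omega$ and its complement. Here only the two classical solvers are used.

\begin{proposition}\label{prop:cont}
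Let $0<\epsilon\le1$ and $\#\mathcal K=\Oh(N^{(d-1)/d})$. For the Galerkin system, a vector that satisfies \eqref{eq:goal}, with both residuals measured in $\|\cdot\|_W$, can be computed in $\Oh(N+N^{2(d-1)/d})$ operations. The cost is $\Oh(N)$ if $\Omega$ is a Lipschitz domain and $d\le3$.
\end{proposition}

\begin{proof}
We carry out the AZ algorithm with $Z=I$ in the scaling basis. Let $g=W^{-1}b$, let $c_1$ minimize $\|(I-G)(g-Gc_1)\|^2+\epsilon^2\|c_1\|^2$, and put $c=c_1+g-Gc_1$ and $x=Wc$. Then $g-Gc=(I-G)(g-Gc_1)$. For every $u$, both $\|g-Gc\|$ and $\epsilon\|c_1\|$ are thus at most $C\|g-Gu\|+\epsilon\|u\|$. Together with $\|c\|\le C\|c_1\|+\|g-Gu\|+C\|u\|$, this proves the estimate.

If $l\notin\mathcal K$, then $Ge_l$ is $e_l$ or $0$, so column $l$ of the local matrix $(I-G)G$ vanishes. The normal equations for $c_1$ therefore reduce to the index set $\mathcal K$, and Lemma~\ref{lem:solver} applies with $X=\mathcal K$. For a Lipschitz domain, a cube of side $r$ contains $\Oh(r^{d-1})$ points of $\mathcal K$.
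\end{proof}

\section{Linear cost on every smooth domain?}\label{s:barrier}

It is natural to ask whether nondegeneracy can be dropped while keeping the original samples. We show that, in high dimension, small perturbations of a flat face can encode arbitrary sparse systems with entries $\pm1$. Reductions from general to structured linear systems were developed by Kyng and Zhang \cite{KZ}; see \cite{Au} for a recent one. The embedding of a network in a grid follows the idea of Kolmogorov and Barzdin \cite{KB}.

\begin{theorem}\label{thm:barrier}
Let $d\ge5$, $q=2$ and $\phi(t)=\max\{0,1-|t|\}$. There is a convex $C^\infty$ domain $\Omega_0=\{\rho_0\le0\}$ with the following property. Let $\beta\ge1$ and let $\mathcal U$ be a neighbourhood of $\rho_0$ in $C^p(\Xi)$, for some integer $p\ge2$. Suppose that an algorithm, given $n$, $S$ and a vector $b$ in the range of $A$, solves $Ax=b$ exactly in at most $CN^\beta$ operations, with one constant $C$ for all $C^\infty$ domains that have a defining function in $\mathcal U$. Then every consistent linear system whose matrix has $s$ nonzero entries, all equal to $\pm1$, and no zero rows or columns, can be solved in $\Oh(s^{\beta d/(d-2)})$ operations.
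\end{theorem}

\begin{proof}
First introduce variables for the partial sums of each equation. Add a reference variable $y_0$, and replace each variable $y$ by $y-y_0$. This turns the system into $\Oh(s)$ equations of the form
\begin{equation}\label{eq:gate}
 y_1-y_2+y_3-y_4=\text{constant},
\end{equation}
in which a variable may occur more than once.

Next we draw this system in $\Z^{d-1}$. Let $r=\Oh(s^{1/(d-2)})$ be a sufficiently large power of two. In the grid $\mathcal G=\{1,\dots,r\}^{d-2}$, place the four occurrences of variables of each equation, in cyclic order, on a $2\times2$ block of their own. Choose a permutation of $\mathcal G$ that moves the occurrences of each variable to consecutive vertices of a fixed Hamiltonian path. Every permutation of $\mathcal G$ is a product of $\Oh(r)$ rounds, each of which exchanges the endpoints of some disjoint edges \cite{ACG}. The rounds come from odd-even sorting along grid lines and from decomposing $r$-regular bipartite multigraphs into perfect matchings. As $r$ is a power of two, the latter can be done by repeated halving along Euler tours. The total cost is $\Oh(r^{d-1})$.

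Put the vertex $g\in\mathcal G$ at $3g$, and give each round three units of height in an additional coordinate. Each occurrence then traces a lattice path, which runs straight up during rounds in which it does not move. To exchange $g$ and $g+e_i$, choose a horizontal direction $j\ne i$. At relative height $1$, the first path goes from $3g$ through $3g+e_j$ to $3g+3e_i+e_j$; it then rises to height $3$ and steps to $3g+3e_i$. The second path rises to height $2$, goes straight from $3g+3e_i$ to $3g$, and rises to height $3$. All paths are vertex-disjoint. At the bottom, connect the four paths of each equation, by two horizontal steps each, to the nearest corners of the unit square at the centre of their block. At the top, extend the paths by one step and join consecutive occurrences of the same variable by straight segments. Each variable is now a connected subgraph of $\Z^{d-1}$, different variables are disjoint, and each equation is a unit square. The drawing has diameter $\Oh(r)$.

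For the given $\phi$ and $q$, the row of the $(d-1)$-dimensional collocation matrix at the midpoint of an edge, or at the centre of a unit square, is the mean of the coefficients $c_k$ at its vertices. In terms of $y_k=(-1)^{k_1+\dots+k_{d-1}}c_k$, these rows are nonzero multiples of $y_k-y_{k'}$ and of the left-hand side of \eqref{eq:gate}. Thus the edges and squares of the drawing define a sample set $S'\subset\Z^{d-1}$ and a consistent system $\hat A'c'=b'$, any solution of which yields a solution of the given system.

It remains to realize $S'$ as the top layer of a smooth domain. Let $\Omega_0\subset\{t_d\le1/2\}$ be a box with smoothly rounded edges, with $\rho_0(t)=t_d-1/2$ near $[1/4,3/4]^{d-1}\times\{1/2\}$. Choose a power of two $n=\Oh(r)$ and translate $S'$ by a vector in $2\Z^{d-1}$ so that $hS'\subset[1/3,2/3]^{d-1}$. Let $\chi$ be a smooth function supported in the ball of radius $1/2$ with $\chi(0)=1$. With $\eta=h^{p+1}$, define
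\[
 \rho(t)=\rho_0\big(t-(h-\eta)e_d\big)-\eta\sum_{m\in S'\times\{n+1\}}\chi(t/h-m).
\]
Then $\|\rho-\rho_0\|_{C^p(\Xi)}=\Oh(h)$. If $n$ exceeds a fixed threshold, $\rho$ lies in $\mathcal U$ and defines a $C^\infty$ domain. Its samples with $m_d>n$ are exactly the points of $S'\times\{n+1\}$. Set $b=b'/2$ on these samples and $b=0$ on all others.

The equations at the samples $(2k',n)$ force $c_{(k',n/2)}=0$ for each $k'$ that occurs in $\hat A'$. The equations of the top layer then reduce to $\hat A'c_{(\cdot,n/2+1)}=b'$. No other equation involves the coefficients with $k_d=n/2+1$. Hence $Ax=b$ is consistent, and for any solution $x$ the vector $c=W^{-1}x$ contains a solution of $\hat A'c'=b'$. The reduction takes $\Oh(N)$ operations, and $N=\Oh(s^{d/(d-2)})$.
\end{proof}

Conjugate gradients solve such systems in $\Oh(s^2)$ arithmetic operations, and we know of no better general bound; see \cite{Ke} for recent work on their complexity. Any exponent $\beta<2-4/d$ in Theorem~\ref{thm:barrier}, and in particular $\beta=1$, would improve on $\Oh(s^2)$. For comparison, the exponent in case~4 of Theorem~\ref{thm:main} is $2-2/d$. Theorem~\ref{thm:barrier} is a reduction, not an unconditional lower bound, and it concerns estimates that are uniform over a family of domains.

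\section{Concluding remarks}\label{s:end}

With duals that adapt to the boundary, wavelet extension approximations can be computed in $\Oh(N)$ operations in every dimension, either on nondegenerate $C^2$ domains or, for continuous locally independent scaling functions, on Lipschitz domains with a lower-order number of added samples. This order is optimal, since there are $N$ coefficients to return. Under the hypotheses of \cite{CHw} alone, the exponent drops from $3(d-1)/d$ to $2(d-1)/d$ for $d>1$.

The results are asymptotic and we report no experiments. The sequences of Lemma~\ref{lem:window} can be large when $\phi$ is small near the ends of its support, and the constants grow with $d$. The bound of Theorem~\ref{thm:clusters} comes from a compactness argument and is not explicit, although the algorithm does not need to know it. The superlinear bounds rely on finite termination of conjugate gradients, which is a property of exact arithmetic. The linear bounds use direct methods only.

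We do not know whether linear cost, with the original samples, holds for almost every rotation of a nonconvex smooth domain when $d\ge5$. We have also not treated the level-dependent weights that are used in \cite[\S6]{CHw} to smooth the extension.

\end{document}
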